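# Proper Losses, Averaged Moduli of Convexity, and Optimal Distribution-Dependent Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a proper loss controls the error of a probability estimate through the modulus of convexity of the Bayes risk. This modulus is determined by the flattest part of the simplex, however rarely the true class probabilities fall there. We sharpen the bound in two ways, for every regular proper loss and any number $N$ of classes. First, we replace the modulus by an *averaged modulus* that accounts for how concentrated the true probabilities are. The resulting bound contains the known one and has a converse up to a factor $O(N^2)$. Second, we determine exactly when the square-root rate holds and find its exact asymptotic constant. For probabilities with bounded densities, the rate holds if and only if the reciprocal of the least curvature of the Bayes risk is integrable. Neither strong nor strict properness is necessary. The corresponding non-asymptotic Euclidean bound has optimal dependence on $N$.

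## 1. Introduction

A class probability estimator is usually trained with a proper loss and then used for another task, such as classification or ranking. The regrets of these tasks are controlled by the distance between the true probability vector $Q$ and its estimate $\hat Q$. One therefore wants to bound $\mathrm{Err}:=\mathbb E\|Q-\hat Q\|$ by the regret $\mathrm{Reg}$ of the loss.

The main theorem of Bao (2023, Theorem 6) gives, for binary outcomes,

$$\delta^{\star\star}(\mathrm{Err})\le \tfrac12\,\mathrm{Reg},\tag{1}$$

where $\delta$ is the modulus of convexity of the negative Bayes risk. Bao and Takatsu (2025) extended this to $N$ classes and all $p$-norms. They showed that the bound is non-vacuous exactly for strictly proper losses, and that $\delta$ has a quadratic lower bound exactly when the Bayes risk is strongly concave. Beretta et al. (2026) found the sharp Pinsker constants of Tsallis losses, which vanish for exponents $\alpha>2$ when $N\ge3$. All these results describe the worst case, in which $Q$ may concentrate where the Bayes risk is flattest.

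In this paper, we determine the best bound at every level of concentration of $Q$. Concentration is measured by a concave function $\omega$ with $\mathbb P(Q\in A)\le\omega(\operatorname{vol}A)$ for all sets $A$. The choice $\omega\equiv1$ imposes no restriction. Our first main theorem (Theorem 6) reads, in the binary case,

$$\delta^{\star\star}(\mathrm{Err})\ \le\ \delta^{\star\star}_{\omega(4\,\cdot)}(\mathrm{Err})\ \le\ \tfrac12\,\mathrm{Reg},\tag{2}$$

where $\delta_\omega$ is the averaged modulus. For every $N$ and every norm, this modulus determines the optimal bound within a factor $O(N^2)$.

Our second main theorem (Theorem 8) evaluates the optimal bound $\Psi_\omega(\rho)$ at small regret $\rho$. If $\omega(0+)=0$ and $\kappa$ denotes the least curvature of the Bayes risk, then

$$\lim_{\rho\to0+}\frac{\Psi_\omega(\rho)^2}{\rho}=2\int_0^\infty\omega\big(\operatorname{vol}\{1/\kappa>a\}\big)\,\mathrm da .\tag{3}$$

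No smoothness is assumed, and the identity also holds when the integral diverges.

These results improve the order of convergence. For the Tsallis loss with $\alpha=3$, $N\ge3$, and bounded densities, the rate $\rho^{1/3}$ given by (1) becomes $\rho^{1/2}$. For the multiclass exponential loss, (1) is vacuous, whereas we again obtain $\rho^{1/2}$.

**Related work.** Agarwal (2014) obtained square-root bounds from strong properness, a uniform lower bound on curvature. Distributional conditions are a classical way to sharpen regret bounds (Bartlett et al., 2006). In particular, Steinwart (2007) integrated pointwise calibration inequalities with input-dependent constants using Hölder's inequality, and we use that step too. Our contribution there is to show that the best pointwise constant has the same integrability as the infinitesimal curvature (Theorem 9).

Two geometric ideas are borrowed. Lemma 5 is a discrete form of the non-crossing property of McCann's (1997) displacement interpolation; see Ahn and Chewi (2021) for related convexity results with Bregman costs. The study of contact sets of paraboloids through convex envelopes comes from elliptic regularity theory (Caffarelli and Cabré, 1995). Error bounds in optimal transport, such as that of Cazelles et al. (2026), also integrate a Fenchel–Young gap against a bounded density. They control distances between gradients, whereas we control distances between points of the simplex.

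## 2. Review of proper losses and their curvature

**Notation.** Let $N\ge2$ and $d:=N-1$. We write $\triangle\subset\mathbb R^N$ for the probability simplex, $\triangle^\circ$ for its relative interior, $e_i$ for its vertices, and $\operatorname{vol}$ for its uniform probability measure. Densities are taken with respect to $\operatorname{vol}$. Unless specified, $\|\cdot\|$ is any norm on $T:=\{v:\sum_iv_i=0\}$. We use $[a]_+:=\max\{a,0\}$, $0\cdot\infty=0$, and $1/0=\infty$.

**Proper losses.** A Borel map $\ell:\triangle\to[0,\infty]^N$ is *proper* if $\langle x,\ell(x)\rangle\le\langle x,\ell(y)\rangle$ for all $x,y$. It is *regular* if $\ell_i(y)=\infty$ only when $y_i=0$. Throughout, $\ell$ is regular and proper. Its negative Bayes risk $f(x):=-\langle x,\ell(x)\rangle$ is finite and convex, and its pointwise regret is

$$R(x,y):=f(x)+\langle x,\ell(y)\rangle\ge0,\qquad R(y,y)=0 .$$

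We fix a countable set $\{y_1,y_2,\dots\}\subset\triangle$ with the following property: every $y\in\triangle$ is the limit of a sequence from this set along which $R(x,\cdot)$ tends to $R(x,y)$ for every $x$. To obtain it, group the points $y$ according to which entries of $\ell(y)$ are infinite. In each group, take a countable dense subset of the graph of the finite entries. In particular, all suprema and infima over $y$ below are Borel in $x$.

**Regret.** For an input $X$, let $Q$ be the conditional distribution of the label and let $\hat Q$ be its estimate. Put

$$\mathrm{Err}:=\mathbb E\|Q-\hat Q\|,\qquad \mathrm{Reg}:=\mathbb E\,R(Q,\hat Q).$$

Every random pair in $\triangle^2$ arises in this way, by taking $X=(Q,\hat Q)$.

Call $(z,v)$ a *chord* if $z\pm v/2\in\triangle$. Its Jensen gap and the modulus of convexity are

$$J(z;v):=\frac{f(z-v/2)+f(z+v/2)}2-f(z),\qquad \delta(\varepsilon):=\inf\{J(z;v):\|v\|\ge\varepsilon\}.$$

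**Theorem 1 (Bao, 2023; Bao and Takatsu, 2025)** *For any $p$-norm and all $x,y\in\triangle$, we have $\delta(\|x-y\|)\le\frac12R(x,y)$.*

Jensen's inequality then gives (1), where $\delta^{\star\star}$ is the convex biconjugate.

**Curvature.** We use Alexandrov's theorem (Villani, 2009, Theorem 14.25). Outside a Borel null set containing the boundary of $\triangle$, the function $f$ has a second-order Taylor expansion at $x$ with a positive semidefinite Hessian form $H_x$. Moreover, all subgradients at nearby points have the corresponding first-order expansion. Since $-\ell(y)$ is a subgradient at each $y\in\triangle^\circ$,

$$R(x,x+v)=\tfrac12H_x(v)+o(\|v\|^2).\tag{4}$$

The *least curvature* is $\kappa(x):=\min_{\|v\|=1}H_x(v)$. On the null set we put $\kappa:=0$.

## 3. Main results

We first define the averaged modulus, then prove the regret bounds (Theorem 6) and evaluate their rate (Theorem 8). An elementary lemma and a sharpness construction are proved in Appendix A.

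### 3.1. Preparation: Averaged moduli of convexity

**Definition 2 (Profile)** *A* profile *is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. It is* diffuse *if $\omega(0+)=0$. Let $\mathcal P_\omega$ be the set of probability measures $P$ on $\triangle$ with $P(A)\le\omega(\operatorname{vol}A)$ for all Borel $A$. The* optimal regret bound *is*

$$\Psi_\omega(\rho):=\sup\{\mathrm{Err}:\ \operatorname{law}(Q)\in\mathcal P_\omega,\ \mathrm{Reg}\le\rho\}.$$

The profile $\omega\equiv1$ admits all laws, and $\omega(m)=\min\{1,Mm\}$ admits those with density at most $M$. Every law with a density $p$ obeys a diffuse profile, namely $\omega(m)=\inf_{c\ge0}\{cm+\int[p-c]_+\,\mathrm{dvol}\}$. No condition is placed on $\hat Q$.

Concavity gives $\omega(m)\ge\min\{m,1\}$ and $\omega(Km)\le K\omega(m)$ for $K\ge1$. Taking mixtures shows that $\Psi_\omega$ is concave. For Borel $g:\triangle\to[0,\infty]$, write

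$$I_\omega(g):=\int_0^\infty\omega(\operatorname{vol}\{g>a\})\,\mathrm da .$$

**Lemma 3** *(i) If a measure $\nu$ satisfies $\nu(A)\le\omega(\operatorname{vol}A)$ for all Borel $A$, then $\nu\le P$ for some $P\in\mathcal P_\omega$. (ii) If $\omega$ is diffuse, then $\sup_{P\in\mathcal P_\omega}\int g\,\mathrm dP=I_\omega(g)$.*

**Definition 4 (Averaged modulus)** *Let $\mathcal C_\omega$ be the class of random chords $(Z,V)$ with $\operatorname{law}(Z)\in\mathcal P_\omega$. The* averaged modulus of convexity *and its inverse are*

$$\delta_\omega(\varepsilon):=\inf_{\mathcal C_\omega}\{\mathbb EJ(Z;V):\mathbb E\|V\|\ge\varepsilon\},\qquad 
\psi_\omega(\rho):=\sup_{\mathcal C_\omega}\{\mathbb E\|V\|:\mathbb EJ(Z;V)\le\rho\}.$$

The function $\delta_\omega$ is nondecreasing, vanishes at zero, and is convex by taking mixtures. Its conjugates are

$$\delta^\star_\omega(s)=\sup_{\mathcal C_\omega}\mathbb E\big[s\|V\|-J(Z;V)\big]\quad(s\ge0),\qquad \delta_\omega^{\star\star}(\varepsilon)=\sup_{s\ge0}\{s\varepsilon-\delta_\omega^\star(s)\}.\tag{5}$$

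Hence $\delta_\omega^{\star\star}\ge\delta^{\star\star}$ for every profile, with equality for $\omega\equiv1$. Also, $\delta_\omega$ agrees with $\delta_\omega^{\star\star}$ except possibly at the right endpoint of its domain. For $\rho>0$, it follows that

$$\delta_\omega^{\star\star}(\varepsilon)\le\rho\ \Longrightarrow\ \varepsilon\le\psi_\omega(\rho),\tag{6}$$

because $\delta_\omega(\varepsilon')\le(\varepsilon'/\varepsilon)\rho<\rho$ whenever $0\le\varepsilon'<\varepsilon$.

The proof of Theorem 1 uses the chord from $Q$ to $\hat Q$. Its midpoint can be constant even when $Q$ has a bounded density, so that proof does not give (2). We will instead use chords whose midpoints remain spread out, by the following lemma.

**Lemma 5 (Non-crossing)** *Let $a_1,\dots,a_n$ be affine functions, let $c_1,\dots,c_n\in\mathbb R$, and let $z_j\in\triangle$ satisfy $a_j(z_j)=\max_ka_k(z_j)$. Let $j(x)$ be the first index maximizing $a_j(x)+c_j$. For $t\in[0,1)$, the map $\Phi_t(x):=(1-t)x+tz_{j(x)}$ satisfies*

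$$\operatorname{vol}(\Phi_t^{-1}A)\le(1-t)^{-d}\operatorname{vol}A\qquad\text{for all Borel }A\subseteq\triangle .$$

**Proof** Suppose $j(x)=j<k=j(x')$, and put $b:=a_j-a_k$. Then $b(x)\ge c_k-c_j>b(x')$ and $b(z_j)\ge0\ge b(z_k)$. Since $b$ is affine, $b(\Phi_t(x))>b(\Phi_t(x'))$. Thus the cells $\{x:j(x)=j\}$ have disjoint images. On each cell, $\Phi_t$ is a homothety of ratio $1-t$. Summing over the cells proves the claim. ∎

### 3.2. Main result 1: Distribution-dependent regret bounds

**Theorem 6 (Regret bounds and their converse)** *Let $\ell$ be a regular proper loss and let $\omega$ be any profile.*

*(a) Let $U$ be a nonempty finite set of linear functionals on $T$ of dual norm at most one. Let $t\in(0,\frac12]$ and $K:=|U|(1-t)^{-d}$. If $\operatorname{law}(Q)\in\mathcal P_\omega$, then*

$$\delta^{\star\star}_{\omega(K\cdot)}\Big(2t\,\mathbb E\max_{u\in U}[\langle u,\hat Q-Q\rangle]_+\Big)\le\tfrac12\,\mathrm{Reg}.\tag{7}$$

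*In particular, for the $1$-norm and $K=2^{N-1}(2^N-2)$,*

$$\delta^{\star\star}(\mathrm{Err})\le\delta^{\star\star}_{\omega(K\cdot)}(\mathrm{Err})\le\tfrac12\,\mathrm{Reg}.\tag{8}$$

*(b) For every norm and every $\rho>0$,*

$$\tfrac14\,\psi_\omega(\rho)\le\Psi_\omega(\rho)\le \mathrm e\,N(N-1)\,\psi_\omega(\rho).\tag{9}$$

**Proof** *Part (a).* We begin with a variant of the comparison behind Theorem 1. Suppose $R(x,y)<\infty$, and put $x_\tau:=(1-\tau)x+\tau y$. The function $\varphi(\tau):=R(x_\tau,y)$ is convex and nonnegative with $\varphi(1)=0$, so it is nonincreasing on $[0,1]$. It differs from $f(x_\tau)$ by an affine function. Therefore

$$J\big(x_t;2t(y-x)\big)=\frac{\varphi(0)+\varphi(2t)}2-\varphi(t)\le\tfrac12R(x,y).\tag{10}$$

Fix $s\ge0$ and $n\ge1$, and define

$$W_n(x):=\Big[\max_{u\in U,\ j\le n}\big\{2ts\langle u,y_j-x\rangle-\tfrac12R(x,y_j)\big\}\Big]_+ .$$

Order $U$ arbitrarily. On $E:=\{W_n>0\}$, let $(u(x),j(x))$ be the lexicographically first maximizer, and set

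$$\Phi(x):=(1-t)x+ty_{j(x)},\qquad v(x):=2t(y_{j(x)}-x).$$

This is a chord, and (10) gives

$$s\|v(x)\|-J(\Phi(x);v(x))\ge W_n(x).\tag{11}$$

For $x\in E\cap\triangle^\circ$, all entries of $\ell(y_{j(x)})$ are finite. Restrict attention to indices $j\le n$ with this property, and put $a_j(x):=-\langle x,\ell(y_j)\rangle$. Properness says that $a_j(y_j)=\max_ka_k(y_j)$. Where $u(x)=u$, the index $j(x)$ is the first maximizer of $a_j(x)+4ts\langle u,y_j\rangle$. We apply Lemma 5 once for each $u$. Since the boundary has volume zero, this gives $\operatorname{vol}(\Phi^{-1}A)\le K\operatorname{vol}A$. Hence

$$\mathbb P\big(Q\in E,\ \Phi(Q)\in A\big)\le\omega(K\operatorname{vol}A).$$

Set $(Z,V):=(\Phi(Q),v(Q))$ on $\{Q\in E\}$. On the complement, set $V:=0$ and use Lemma 3(i) to distribute $Z$ so that $(Z,V)\in\mathcal C_{\omega(K\cdot)}$. By (5) and (11),

$$\mathbb EW_n(Q)\le\delta^\star_{\omega(K\cdot)}(s).$$

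By the choice of the points $y_j$, the increasing limit of $W_n(x)$ is at least $2ts\max_u[\langle u,y-x\rangle]_+-\frac12R(x,y)$ for every $y$. Monotone convergence yields

$$2ts\,\mathbb E\max_{u\in U}[\langle u,\hat Q-Q\rangle]_+-\delta^\star_{\omega(K\cdot)}(s)\le\tfrac12\mathrm{Reg}.$$

The supremum over $s$ is (7). For (8), take $t=\frac12$ and let $U$ consist of the nonconstant vectors in $\{-1,1\}^N$.

*Upper bound in (b).* By Auerbach's lemma, $T$ has a basis of unit vectors whose coordinate functionals $u_1,\dots,u_d$ have dual norm one. Thus $\|v\|\le\sum_i|\langle u_i,v\rangle|$, and some $u\in\{\pm u_1,\dots,\pm u_d\}$ satisfies $\mathbb E[\langle u,\hat Q-Q\rangle]_+\ge\mathrm{Err}/(2d)$.

Apply (7) with $U=\{u\}$ and $t=1/N$, so that $K=(1+1/d)^d\le\mathrm e$. If $\mathrm{Reg}\le\rho$, then (6) gives $\mathrm{Err}\le Nd\,\psi_{\omega(K\cdot)}(\rho)$.

Given a random chord in $\mathcal C_{\omega(K\cdot)}$, retain it independently with probability $1/K$. Since $\omega(Km)/K\le\omega(m)$, Lemma 3(i) completes the retained part to a member of $\mathcal C_\omega$ using chords of length zero. Hence $\psi_{\omega(K\cdot)}(\rho)\le K\psi_\omega(\rho)$, which proves the upper bound.

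*Lower bound in (b).* For a chord $(z,v)$, put $g(\tau):=f(z+\tau v)$. The support of $z\pm v/4$ contains that of every point of the chord. By regularity, $R(\cdot,z\pm v/4)$ is therefore finite on the chord. It is nonnegative, vanishes at $z\pm v/4$, and differs from $f$ by an affine function. Consequently,

$$R(z,z\pm v/4)\le g(0)+g(\pm\tfrac12)-2g(\pm\tfrac14).$$

Adding the two inequalities and using $g(\frac14)+g(-\frac14)\ge2g(0)$ gives

$$R(z,z+v/4)+R(z,z-v/4)\le2J(z;v).$$

For $(Z,V)\in\mathcal C_\omega$, take $Q:=Z$ and let $\hat Q$ be whichever of $Z\pm V/4$ has smaller regret. Then $\mathrm{Reg}\le\mathbb EJ(Z;V)$ and $\mathrm{Err}=\frac14\mathbb E\|V\|$. ∎

When $\omega\equiv1$, the value of $K$ is irrelevant. Taking $t=\frac12$ and letting $U$ increase to a dense subset of the dual ball recovers (1) for every norm. For $N=2$, inequality (8) is (2).

The improvement passes to the downstream tasks of Bao (2023). In the binary case, use the distance $|x_1-y_1|$ and put $\pi:=\mathbb EQ_1\in(0,1)$. The 0-1 and ranking regrets satisfy $\mathrm{Reg}_{01}\le\mathrm{Err}$ and $\pi(1-\pi)\mathrm{Reg}_{\rm rank}\le\mathrm{Err}$ (Bao, 2023, Appendices A.2 and A.3). Combining these with (2) and (6) gives the following.

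**Corollary 7 (0-1 and ranking regret bounds)** *If $N=2$, $\operatorname{law}(Q)\in\mathcal P_\omega$, and $\mathrm{Reg}\le\rho$ with $\rho>0$, then*

$$\max\{\mathrm{Reg}_{01},\ \pi(1-\pi)\mathrm{Reg}_{\rm rank}\}\le\psi_{\omega(4\cdot)}(\rho/2).$$

### 3.3. Main result 2: Exact square-root rate

We now read the rate directly from the curvature.

**Theorem 8 (Square-root rate)** *Let $\ell$ be a regular proper loss and let $\omega$ be diffuse.*

*(a) For every norm,*

$$\lim_{\rho\to0+}\frac{\Psi_\omega(\rho)^2}{\rho}=2I_\omega(1/\kappa)\in(0,\infty].$$

*In particular, $\Psi_\omega(\rho)=O(\sqrt\rho)$ if and only if $I_\omega(1/\kappa)<\infty$.*

*(b) For the Euclidean norm and every $\rho>0$,*

$$\Psi_\omega(\rho)^2\le160\,\mathrm e\,N^2\,I_\omega(1/\kappa)\,\rho .$$

*(c) The order $N^2$ in (b) is optimal. For every $N\ge2$ and $\omega(m)=\min\{m,1\}$, there are a regular proper loss with $I_\omega(1/\kappa)<\infty$ and a number $\rho>0$ such that $\Psi_\omega(\rho)^2\ge\frac16N^2I_\omega(1/\kappa)\rho$.*

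For densities bounded by $M$, the quantity $I_\omega(1/\kappa)$ lies between $\int\kappa^{-1}\mathrm{dvol}$ and $M\int\kappa^{-1}\mathrm{dvol}$. Strong properness requires $1/\kappa$ to be essentially bounded. Theorem 8 shows that, for this class, the exact requirement is integrability.

The difficulty is that $\kappa(x)$ only describes estimates infinitesimally close to $x$. Arbitrary estimates are governed by the *pointwise Pinsker constant*

$$\lambda(x):=\inf_{y\ne x}\frac{2R(x,y)}{\|x-y\|^2}.$$

By (4), $\lambda\le\kappa$ almost everywhere. The next theorem reverses this inequality in distribution.

**Theorem 9 (From curvature to Pinsker constants)** *For the Euclidean norm and every $s>0$,*

$$\operatorname{vol}\{\lambda<s\}\le4\mathrm e\,\operatorname{vol}\{\kappa\le20N^2s\}.$$

**Proof** The restriction of $f$ to $\triangle^\circ$ is convex and bounded above. It therefore has a continuous convex extension $\bar f$ to $\triangle$ (Rockafellar, 1970, Theorem 10.3), and convexity gives $\bar f\le f$. Put $g:=\bar f-s\|\cdot\|_2^2$. For an affine function $a\le g$ that touches $g$, let $r_a$ be the diameter of the compact contact set $\{a=g\}$, and define

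$$O_a:=\{x\in\triangle:g(x)-a(x)<sr_a^2\}.$$

*Step 1: The sets $O_a$ cover $\{\lambda<s\}\cap\triangle^\circ$.* Given $x$ in this set, choose $y$ with $R(x,y)<\frac s2\|x-y\|^2$. Let $\bar x:=(x+y)/2\in\triangle^\circ$. By (10), $J(\bar x;y-x)<\frac s4\|x-y\|^2$. The right side is the Jensen gap of $s\|\cdot\|^2$. Since $\bar f(y)\le f(y)$, we get

$$g(x)+g(y)<2g(\bar x).$$

Let $a$ support the convex envelope of $g$ at $\bar x$. The convex hull of the graph of $g$ is compact. Hence there is a finite convex combination $\bar x=\sum_i\theta_iz_i$, with all $\theta_i>0$, such that $a(\bar x)=\sum_i\theta_ig(z_i)$. Every $z_i$ is then a contact point. Convexity of $\bar f$ gives

$$(g-a)(\bar x)\le s\Big(\sum_i\theta_i\|z_i\|^2-\|\bar x\|^2\Big)=\frac s2\sum_{i,k}\theta_i\theta_k\|z_i-z_k\|^2\le\frac s2r_a^2 .$$

Since $(g-a)(y)\ge0$, we conclude that $(g-a)(x)<2(g-a)(\bar x)\le sr_a^2$.

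The sets $O_a$ are relatively open, so their union is the union of countably many of them. It thus suffices to bound the volume of a finite union $O=O_{a_1}\cup\dots\cup O_{a_n}$ with all $r_j:=r_{a_j}>0$.

*Step 2: Each point of $O$ starts a segment of low curvature.* Choose contact points $z_j^0,z_j^1$ of $a_j$ at distance $r_j$. Let $j(x)$ be the first maximizer of $a_j(x)+sr_j^2$. Because $a_j(z_j^b)=g(z_j^b)\ge a_k(z_j^b)$ for all $k$, Lemma 5 applies to both maps

$$\Phi_t^b(x):=(1-t)x+tz^b_{j(x)},\qquad b\in\{0,1\}.$$

Fix $x\in O$ and $j=j(x)$. The choice of $j$ ensures that $x\in O_{a_j}$. For some $b$, the point $z:=z_j^b$ satisfies $r:=\|x-z\|\ge r_j/2$. Write $x_t:=(1-t)x+tz$ and

$$\varphi(t):=(g-a_j)(x_t)+s\|x_t-z\|^2 .$$

This function differs from $\bar f(x_t)$ by an affine function. It is continuous, convex, and nonnegative, with $\varphi(1)=0$ and $\varphi(0)\le sr_j^2+sr^2\le5sr^2$.

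Its derivative is nondecreasing and nonpositive. Thus $-\varphi'(\tau)\ge\int_\tau^1\varphi''(t)\,\mathrm dt$ for almost every $\tau$, where $\varphi''$ is the almost-everywhere second derivative. Integrating in $\tau$ gives $\int_0^1t\varphi''(t)\,\mathrm dt\le\varphi(0)$. Moreover, $\varphi''(t)\ge r^2\kappa(x_t)$ for almost every $t$. This includes the times when $x_t$ lies in the exceptional set of Alexandrov's theorem, since $\kappa=0$ there. Therefore

$$\int_0^1t\,\kappa(x_t)\,\mathrm dt\le5s.\tag{12}$$

*Step 3: Averaging over segments.* Let $A:=\{\kappa\le20N^2s\}$. By (12), $\int_0^1t\,\mathbf 1\{x_t\notin A\}\,\mathrm dt\le1/(4N^2)$. Since $\int_0^{1/N}t\,\mathrm dt=1/(2N^2)$, every $x\in O$ satisfies

$$\sum_{b=0}^1\int_0^{1/N}t\,\mathbf 1\{\Phi_t^b(x)\in A\}\,\mathrm dt\ge\frac1{4N^2}.$$

Integrate over $O$ and apply Lemma 5, noting that $(1-t)^{-d}\le\mathrm e$ for $t\le1/N$. This gives

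$$\frac{\operatorname{vol}O}{4N^2}\le2\cdot\frac{\mathrm e\operatorname{vol}A}{2N^2},$$

as required. ∎

**Proof of Theorem 8** Write $I:=I_\omega(1/\kappa)$. It is positive because $\kappa$ is finite and $I_\omega(g)\ge\int g\,\mathrm{dvol}$.

*Part (b).* We may assume $I<\infty$. Theorem 9 and $\omega(4\mathrm em)\le4\mathrm e\,\omega(m)$ give

$$I_\omega(1/\lambda)\le4\mathrm e\int_0^\infty\omega\Big(\operatorname{vol}\Big\{\frac1\kappa\ge\frac a{20N^2}\Big\}\Big)\mathrm da=80\,\mathrm eN^2I.\tag{13}$$

In particular, $\lambda>0$ almost everywhere. Since $\|Q-\hat Q\|^2\le2R(Q,\hat Q)/\lambda(Q)$ almost surely, the Cauchy–Schwarz inequality and Lemma 3(ii) yield $\mathrm{Err}^2\le2I_\omega(1/\lambda)\,\mathrm{Reg}$.

*Upper limit in (a).* Suppose $I<\infty$. By (13) and the equivalence of norms, $I_\omega(1/\lambda)<\infty$ for the given norm as well. Put

$$w_s(x):=s^{-2}\sup_y\{s\|x-y\|-R(x,y)\},\qquad\text{so that}\quad 0\le w_s\le\frac1{2\lambda}.$$

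Where $\lambda(x)>0$, only points with $\|x-y\|\le2s/\lambda(x)$ contribute to the supremum. By (4), $\limsup_{s\to0}w_s\le1/(2\kappa)$ almost everywhere. The reverse Fatou lemma then gives, for each $a>0$,

$$\limsup_{s\to0}\operatorname{vol}\{w_s>a\}\le\operatorname{vol}\{1/(2\kappa)\ge a\}.$$

Apply the same lemma in $a$, using the continuity of $\omega$ and the integrable majorant $\omega(\operatorname{vol}\{1/(2\lambda)>a\})$. We obtain $\limsup_{s\to0}I_\omega(w_s)\le I/2$. Therefore

$$s\,\mathrm{Err}-\mathrm{Reg}\le s^2\big(I/2+o(1)\big),$$

uniformly over all pairs with $\operatorname{law}(Q)\in\mathcal P_\omega$. Taking $s=\sqrt{2\rho/I}$ gives $\Psi_\omega(\rho)\le(1+o(1))\sqrt{2I\rho}$.

*Lower limit in (a).* Fix $P\in\mathcal P_\omega$ and $\beta>0$. Put $h:=1/(\kappa+\beta)$ and $\mu:=\int h\,\mathrm dP$. Using a countable dense set of unit vectors, choose a Borel unit field $\xi$ with $H_x(\xi(x))<1/h(x)$ almost everywhere.

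The law $P$ is absolutely continuous. By (4), for $P$-almost every $x$ and all sufficiently small $s$, the point $y:=x+sh(x)\xi(x)$ lies in $\triangle$ and satisfies $R(x,y)\le s^2h(x)/2$. Let $Q\sim P$. Estimate $Q=x$ by $y$ when both conditions hold, and by $x$ otherwise. Then $\mathrm{Reg}\le s^2\mu/2$, and bounded convergence gives $\mathrm{Err}=(1-o(1))s\mu$. Hence

$$\liminf_{\rho\to0+}\Psi_\omega(\rho)^2/\rho\ge2\mu .$$

Take the supremum over $P$ using Lemma 3(ii), and let $\beta\downarrow0$. Monotone convergence gives the lower limit $2I$, whether or not $I$ is finite.

Part (c) is proved in Appendix A.2. ∎

Theorem 9 also gives rates when $1/\kappa$ is not integrable.

**Corollary 10 (Slower polynomial rates)** *Let $\omega$ be diffuse. If $\omega(\operatorname{vol}\{\kappa\le s\})=O(s^b)$ as $s\to0+$ for some $b\in(0,1)$, then $\Psi_\omega(\rho)=O(\rho^{b/(1+b)})$.*

**Proof** Theorem 9 and the equivalence of norms give $\mathbb P(\lambda(Q)<s)=O(s^b)$ uniformly over $\mathcal P_\omega$. Hence $\mathbb E\min\{1/\lambda(Q),1/s\}=O(s^{b-1})$. Bound the error by the diameter of $\triangle$ on $\{\lambda(Q)<s\}$, and use Cauchy–Schwarz on the complement. This gives $\mathrm{Err}=O(s^b+\sqrt{\rho s^{b-1}})$. Take $s=\rho^{1/(1+b)}$. ∎

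## 4. Examples of loss functions

In this section, $\omega(m)=\min\{1,Mm^\gamma\}$ with $M\ge1$ and $0<\gamma\le1$. The case $\gamma=1$ is that of bounded densities. Additive constants in $f$ are omitted, and the derivations are in Appendix B.

**Polynomial, norm, and Tsallis entropies.** For $\alpha>2$, the following losses are strictly but not strongly proper. The number $k$ is the codimension of the set where the least eigenvalue of the Hessian vanishes.

| Entropy | $f(x)$ | Classes | $k$ |
|---|---|---|---|
| Polynomial | $\lvert x_1-\frac12\rvert^\alpha$ | $N=2$ | 1 |
| Norm (pseudo-spherical loss) | $\lVert x\rVert_\alpha$ | $N\ge2$ | 1 |
| Tsallis | $\sum_ix_i^\alpha$ | $N\ge3$ | 2 |

**Proposition 11** *For each of these losses, the optimal distribution-free bound is $\Theta(\rho^{1/\alpha})$. With $b:=k\gamma$, as $\rho\to0+$,*

$$\Psi_\omega(\rho)=\begin{cases}\Theta(\rho^{1/2})&\text{if }\alpha<2+b,\\[2pt] \Theta\big(\sqrt{\rho\ln(1/\rho)}\big)&\text{if }\alpha=2+b,\\[2pt] \Theta\big(\rho^{(1+b)/(\alpha+b)}\big)&\text{if }\alpha>2+b.\end{cases}$$

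Each rate is strictly faster than the one given by Theorem 1. For bounded densities, the square-root rate holds exactly when $\alpha<3$ for the first two families, and exactly when $\alpha<4$ for the third. Thus an integrated Pinsker inequality holds for Tsallis losses with $2<\alpha<4$, although Beretta et al. (2026, Theorem 8) showed that no pointwise one does.

**Multiclass exponential loss.** Let $G(x):=(\prod_ix_i)^{1/N}$, and put $\ell_i(y):=G(y)/y_i$ on $\triangle^\circ$. On the boundary, put $\ell_i(y):=0$ if $y_i>0$ and $\ell_i(y):=\infty$ otherwise. The inequality of arithmetic and geometric means shows that this regular loss is proper, with $f=-NG$. For $N=2$, it is the boosting loss.

For $N\ge3$, the function $f$ vanishes on every edge of $\triangle$. The loss is therefore not strictly proper, and Theorem 1 is vacuous. Nevertheless, $\kappa\ge G$ almost everywhere in the Euclidean norm, and Theorem 8 gives

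$$\Psi_\omega(\rho)=\Theta(\sqrt\rho)\qquad\text{whenever }\gamma>1/N .$$

## 5. Discussion

**Comparison of proper losses.** The ordinary modulus compares losses through their flattest chords. Theorem 8 compares them through a harmonic mean of their least curvature. For uniformly distributed $Q$, the optimal bound is asymptotic to $(2\rho\int\kappa^{-1}\mathrm{dvol})^{1/2}$ whenever the integral is finite. The examples show that these two comparisons can differ in order of magnitude.

**Role of strict properness.** Strict properness is necessary for a distribution-free bound (Bao and Takatsu, 2025). Once concentration is limited, the Bayes risk may be affine on entire faces and still give the square-root rate.

**Limitations.** Theorem 6 strengthens the integrated bound (1); we make no claim about the pointwise inequality with the unconvexified modulus. Optimality refers to the worst law in $\mathcal P_\omega$, and an individual law may admit a better bound. Some information about the law is unavoidable: for $\omega\equiv1$, Theorem 6(b) shows that the error bound given by (1) is optimal up to an absolute constant. Finally, the dependence on $N$ is optimal in Theorem 8(b), but we do not know the optimal dependence in (9).

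## Appendix A. Proofs

### A.1. Proof of Lemma 3

(i) Write $\nu=p\cdot\operatorname{vol}+\nu_s$ with $\nu_s$ singular. By continuity, there is $c\in[0,1]$ such that $P:=\max\{p,c\}\cdot\operatorname{vol}+\nu_s$ has mass one. Let $S$ be the union of $\{p>c\}$ and a null set carrying $\nu_s$. For Borel $A$, put $B:=A\cap S$ and

$$L(m):=\nu(B)+c(m-\operatorname{vol}B).$$

Then $P(A)=L(\operatorname{vol}A)$. We have $L(\operatorname{vol}B)\le\omega(\operatorname{vol}B)$ and $L(1)\le P(\triangle)=\omega(1)$. Since $L$ is affine and $\omega$ is concave, $L(\operatorname{vol}A)\le\omega(\operatorname{vol}A)$.

(ii) The layer-cake formula gives $\int g\,\mathrm dP\le I_\omega(g)$. For the converse, monotone convergence and the continuity of $\omega$ reduce the claim to simple $g$.

List the level sets of $g$ with positive volume as $A_1,\dots,A_n$, in decreasing order of their values. Put $m_j:=\operatorname{vol}(A_1\cup\dots\cup A_j)$ and $m_0:=0$. Let $P$ have density

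$$\frac{\omega(m_j)-\omega(m_{j-1})}{m_j-m_{j-1}}\quad\text{on }A_j .$$

These densities are nonincreasing in $j$. Hence $P(A)$ is at most the value at $\operatorname{vol}A$ of the piecewise linear interpolant of $\omega$ with nodes $m_j$. This interpolant lies below $\omega$, so $P\in\mathcal P_\omega$. Finally, $P\{g>a\}=\omega(\operatorname{vol}\{g>a\})$ for every $a$. ∎

### A.2. Proof of Theorem 8(c)

The law of $Q$ is uniform. We construct a loss and an estimate for which

$$\frac{\mathrm{Err}^2}{\mathrm{Reg}\cdot\int\kappa^{-1}\mathrm{dvol}}>\frac{N^2}6.\tag{14}$$

Use orthonormal coordinates $(\tau,w)\in\mathbb R\times\mathbb R^{d-1}$ centered at the barycenter of $\triangle$, with $w$ absent when $d=1$. The ratio in (14) is unchanged by a change of the unit of length. We may therefore suppose that $\triangle$ contains the ball of radius $2$ about the origin.

Put $p:=2+d/2$. For small $\theta>0$ and large $B>0$, define

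$$\phi(\tau,w):=\max\{\|w\|/\theta-\tau,\ \tau-1\}+\theta(\tau^2+\|w\|^2),\qquad F:=|\tau|^p+p^2\|w\|^2+B[\phi]_+ .$$

The function $F$ is convex on the whole space, and $F\ge0=F(0)$. Let $\sigma(y)$ be its subgradient of least norm at $y$. For a sufficiently large constant $c$, the loss

$$\ell_i(y):=c-F(y)-\langle\sigma(y),e_i-y\rangle$$

is nonnegative, finite, and proper. It has $f=F-c$ and $R(x,0)=F(x)$.

Let $C_\theta:=\{\phi\le0\}$. After $w$ is divided by $\theta$, these sets increase as $\theta\downarrow0$ to the cone $\{\|w\|\le\tau\le1\}$, up to a null set. Under the uniform law on that cone, $\tau$ has density $d\,\tau^{d-1}$ on $[0,1]$.

Almost everywhere in $C_\theta$, we have $\kappa=p(p-1)\tau^{p-2}$. Almost everywhere outside it, $\kappa\ge2B\theta$. Choose $B$ so large that $1/(2B\theta)\le\theta\operatorname{vol}C_\theta$. Set $\hat Q:=0$ when $Q\in C_\theta$, and $\hat Q:=Q$ otherwise. Dominated convergence gives, as $\theta\downarrow0$,

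$$\frac{\mathrm{Err}}{\operatorname{vol}C_\theta}\to\frac d{d+1},\qquad
\frac{\mathrm{Reg}}{\operatorname{vol}C_\theta}\to\frac d{d+p},\qquad
\frac{\int\kappa^{-1}\mathrm{dvol}}{\operatorname{vol}C_\theta}\to\frac2{p(p-1)} .$$

The ratio in (14) therefore tends to

$$\frac{d(d+4)(d+2)(3d+4)}{16N^2}\ge\frac{3N^2}{16}>\frac{N^2}6,$$

where we used $d(d+4)\ge N^2$ and $(d+2)(3d+4)\ge3N^2$. Take $\theta$ small and $\rho:=\mathrm{Reg}$. ∎

## Appendix B. Additional derivations for examples

Constants in $\lesssim$ and $\asymp$ may depend on $N$, $\alpha$, $M$, $\gamma$, and the norm.

### B.1. Local estimates

For each loss in Proposition 11, we give a continuous function $D:\triangle\to[0,\frac12]$ with $\operatorname{vol}\{D\le r\}\asymp r^k$ for small $r$, and a Borel field $\xi$ with $\|\xi\|\asymp1$, such that

$$J(z;v)\gtrsim\|v\|^2(D(z)+\|v\|)^{\alpha-2}\quad\text{for every chord},\tag{15}$$

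$$x+\theta\xi(x)\in\triangle\ \text{ and }\ R(x,x+\theta\xi(x))\lesssim\theta^2D(x)^{\alpha-2}\quad\text{for }0\le\theta\le D(x).\tag{16}$$

All three functions $f$ are $C^2$ on $\triangle$, so

$$J(z;v)=\frac12\int_{-1/2}^{1/2}\big(\tfrac12-|t|\big)H_{z+tv}(v)\,\mathrm dt,\qquad R(x,x+v)=\int_0^1tH_{x+tv}(v)\,\mathrm dt .$$

For a chord $(z,v)$ and $|t|\le\frac14$, the point $x=z+tv$ satisfies

$$x_i\ge z_i/2\ge|v_i|/4\qquad\text{for all }i.\tag{17}$$

**Polynomial entropy.** Take $D(z):=|z_1-\frac12|$, so that $H_x(v)\asymp D(x)^{\alpha-2}v_1^2$. On one of the intervals $\pm[\frac18,\frac14]$, we have $D(z+tv)\ge D(z)+|v_1|/8$. This proves (15). For (16), let $\xi(x)=\pm(e_1-e_2)$ point toward the barycenter.

**Tsallis entropy.** Let $D(z)$ be the second smallest coordinate of $z$. Here $H_x(v)\asymp\sum_ix_i^{\alpha-2}v_i^2$. Discard the index of a smallest coordinate of $z$. Since $\sum_iv_i=0$, some remaining index satisfies $|v_i|\ge\|v\|_1/(2d)$. By (17), it also satisfies $x_i\gtrsim D(z)+\|v\|$. This proves (15).

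For (16), take $\xi(x):=e_i-e_j$, where $x_i$ and $x_j$ are the smallest and second smallest coordinates. Both stay in $[0,2D(x)]$ along the segment.

**Norm entropy.** Take $D(z):=\min_iz_i$. Differentiation gives

$$H_x(v)=(\alpha-1)\|x\|_\alpha^{1-\alpha}\min_{c\in\mathbb R}\sum_ix_i^{\alpha-2}(v_i-cx_i)^2.\tag{18}$$

The minimizer is $c=\sum_ix_i^{\alpha-1}v_i/\sum_ix_i^\alpha$, so (17) implies $|c|\le4$. Put $w:=v-cx$. Then $c=-\sum_iw_i$, and hence $\|v\|_1\le2\|w\|_1$. Some index thus has $|w_i|\ge\|v\|_1/(2N)$. By (17), $x_i\ge\max\{D(z)/2,|w_i|/8\}$. This proves (15).

For (16), take $\xi(x):=e_i-x$, where $x_i=D(x)$. At $y=x+\theta\xi(x)$ with $\theta\le D(x)$, we have $y_i\le2D(x)$ and $\xi(x)=(e_i-y)/(1-\theta)$. Choosing $c=-1/(1-\theta)$ in (18) gives $H_y(\xi(x))\lesssim D(x)^{\alpha-2}$.

### B.2. Proof of Proposition 11

Inequality (15) gives $\delta(\varepsilon)\gtrsim\varepsilon^\alpha$. Taking $\theta=D(x)=\varepsilon$ in (16) gives error of order $\varepsilon$ at regret $O(\varepsilon^\alpha)$. Together with (1), this proves the distribution-free rate.

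For small $r>0$, put

$$s:=r^{\alpha-1},\qquad \Lambda(r):=\int_r^1a^{b+1-\alpha}\,\mathrm da,\qquad \rho:=s^2\Lambda(r).$$

By (15), every chord satisfies $s\|v\|-J(z;v)\lesssim s^2\max\{D(z),r\}^{2-\alpha}$. Since $\omega(\operatorname{vol}\{D\le a\})\lesssim a^b$, the layer-cake formula and (5) give $\delta^\star_\omega(s)\lesssim s^2\Lambda(r)$. By Theorem 6(b),

$$\Psi_\omega(\rho)\lesssim\psi_\omega(\rho)\le\frac{\rho+\delta_\omega^\star(s)}s\lesssim s\Lambda(r).$$

For the converse, let $h:=D^{2-\alpha}\mathbf 1\{D\ge r\}$. There are constants $C,a_0>0$ such that $\operatorname{vol}\{r\le D<a\}\gtrsim a^k$ for $Cr\le a\le a_0$. Therefore

$$I_\omega(h)=(\alpha-2)\int_r^\infty\omega(\operatorname{vol}\{r\le D<a\})\,a^{1-\alpha}\,\mathrm da\asymp\Lambda(r).$$

By Lemma 3(ii), some law in $\mathcal P_\omega$ has $\mathbb Eh(Q)\asymp\Lambda(r)$. Since $sh\le D$, inequality (16) applies to $\hat Q:=Q+sh(Q)\xi(Q)$. It gives $\mathrm{Reg}\lesssim\rho$, while $\mathrm{Err}\gtrsim s\Lambda(r)$. Concavity of $\Psi_\omega$ absorbs the constant in the regret. Hence

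$$\Psi_\omega(\rho)\asymp s\Lambda(r)=\sqrt{\rho\,\Lambda(r)}.$$

As $r\downarrow0$, the value $\rho$ varies continuously and tends to zero. Finally, $\Lambda(r)$ has order $1$, $\ln(1/r)$, or $r^{b+2-\alpha}$, according as $\alpha$ is below, equal to, or above $2+b$. Substitution gives the three rates. ∎

### B.3. Multiclass exponential loss

For $x\in\triangle^\circ$ and $v\in T$, put $a_i:=v_i/x_i$ and $\bar a:=\frac1N\sum_ia_i$. Differentiation gives $H_x(v)=G(x)\sum_i(a_i-\bar a)^2$. Since $\sum_ix_ia_i=0$,

$$\|v\|_2^2\le\sum_ix_ia_i^2\le\sum_ix_i(a_i-\bar a)^2\le\sum_i(a_i-\bar a)^2 .$$

Thus $\kappa\ge G$ almost everywhere. The Dirichlet integral $\int G^{-p}\,\mathrm{dvol}$ is finite for $0<p<N$. By Markov's inequality, $\operatorname{vol}\{1/\kappa>a\}=O(a^{-p})$ as $a\to\infty$. If $\gamma>1/N$, choose $p\in(1/\gamma,N)$. Then $I_\omega(1/\kappa)<\infty$, and Theorem 8(a) applies. ∎
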